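\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\title{On the Possible Growth Rates of Return Times and Match Lengths for Zero Entropy Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain and Bansal analyzed the sliding window Lempel-Ziv algorithm on zero entropy sources whose return times obey a law $\log R_n\sim f(n)$, and asked for totally ergodic examples in which $f$ is not logarithmic. In this paper, we determine which laws exist among the increasing unbounded functions with $f(n+o(n))\sim f(n)$. First, such an $f$ is the law, in probability, of a zero entropy ergodic source on a finite alphabet if and only if $(1-o(1))\log n\le f(n)=o(n)$ and the well separated falls of $f(n)/n$ have summable heights. Every possible law is realized by coding any prescribed irrational rotation with two measurable sets. Further, for almost sure convergence we find a sharp threshold at $n/\log^* n$. Every function of our class between $\log n$ and $n/(\log^* n)^{1+\epsilon}$ is the almost sure law of such a coding, while some function of the class between $\log n$ and $n/\log^* n$ is the law of no stationary source on a finite alphabet.
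\end{abstract}

\section{Introduction}
Wyner and Ziv~\cite{WZ} related string matching compression to the return time $R_n$ of a word of length $n$. Ornstein and Weiss~\cite{OW} proved that $(\log R_n)/n$ converges almost surely to the entropy, and Kontoyiannis~\cite{K} refined this under mixing assumptions. At positive entropy, therefore, $\log R_n$ can only grow linearly. At zero entropy the theorem says only that $\log R_n=o(n)$. Kim and Park~\cite{KP} showed that $\log R_n\sim\log n$ for interval codings of almost every irrational rotation.

Jain and Bansal~\cite{JB,JB2} took a general law $\log R_n\sim c f(n)$ as the starting point for a theory of zero entropy sources. They derived from it the growth of match lengths and, under a further tail assumption, convergence rates for the sliding window Lempel-Ziv algorithm. In~\cite{JB} they asked for totally ergodic processes obeying such a law with $f$ other than $\log n$.

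Several sources of intermediate growth have been constructed since. D\k{e}bowski~\cite{D1} gave processes with $2^{\Theta(n^\beta)}$ words of length $n$ and maximal repetition of order $(\log n)^{1/\beta}$. Jung, Lee and Park~\cite{JLP} gave strictly ergodic examples in which $\log R_n$ has growth exponent $1/2$ along some lengths and smaller exponents along others. In other directions, Feng and Wu~\cite{FW} prescribed recurrence rates for individual sequences, and Lacroix~\cite{L} classified the limit distributions of normalized return times. These results do not say which functions can describe the growth of $\log R_n$ in a stationary process.

In this paper we answer that question for increasing functions satisfying $f(n+o(n))\sim f(n)$. For convergence in probability we give a necessary and sufficient condition. Concavity and subadditivity, which constrain the block entropy, are not required. Apart from the two natural size bounds there is exactly one obstruction: each fall of $f(n)/n$ uses up entropy, and the supply is finite. Every law that is possible at all occurs for a measurable partition of every irrational rotation, and hence for a totally ergodic process. For almost sure convergence we determine the exact threshold below which no obstruction remains. We do not give a full almost sure criterion above that threshold.

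Section II explains the ideas informally. Section III states the theorems and proves the necessary conditions. Section IV constructs the processes, and Section V concludes.

\section{Motivation}
Write the time in binary, and imagine a sequence which records the $i$-th digit of the current time once every $\nu_i$ steps. A word of length $n$ reads all digits with $\nu_i\le n$, so it cannot recur before these digits do. If it misses digit $i$, then changing that digit from $1$ to $0$ gives an earlier copy at distance $2^i$. The choice $\nu_i=f^{-1}(i)$ should thus give $\log R_n\approx f(n)$, whatever the shape of $f$.

The difficulty is to find room for the records. If $\log R_n\approx f(n)$, typical words of length $n$ carry at least $f(n)/n$ bits per symbol. If $f(m)/m$ is smaller for some $m>n$, a string matching code with window $2^{f(m)}$ describes the same words more cheaply. The block entropy per symbol must then have dropped by the difference between the lengths $n$ and $2^{2f(m)}$. The total of such drops is finite. When $f$ is nearly linear there is time for about one drop per exponentiation, which explains the iterated logarithm.

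\section{Return Times and Match Lengths}
Let $X=\{X_t\}_{-\infty}^{\infty}$ be a stationary process on a finite alphabet $A$. Logarithms are to base $2$. The return time and the match length are
$$R_n=\min\{k\ge1: X_1^n=X_{1-k}^{n-k}\},\qquad L_w=\sup\{n:R_n\le w\}.$$

\noindent\textbf{Theorem 1 (Ornstein and Weiss):} If $X$ is ergodic, then $(\log R_n)/n$ converges almost surely to its entropy rate.

\medskip
A \emph{rate function} is a continuous, strictly increasing, unbounded function $f:[2,\infty)\to(0,\infty)$ such that
\begin{equation}\label{smooth}
f(n')/f(n)\to1\quad\text{whenever } n\to\infty \text{ and } n'/n\to1.
\end{equation}
For example, Eq.~(\ref{smooth}) holds if $f$ is regularly varying, or if $f(n)/n^K$ is nonincreasing for some $K$. We say that $X$ \emph{obeys} $f$, in probability or almost surely, if $\log R_n/f(n)\to1$ in that sense. The constant $c$ of~\cite{JB} is absorbed in $f$. Since $L_w\ge n$ exactly when $R_n\le w$, an equivalent statement is $f(L_w)/\log w\to1$, as in~\cite[Theorem 2]{JB}.

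Put $h(n)=f(n)/n$. For $0<\epsilon<1$, an \emph{$\epsilon$-chain} is an unbounded sequence of reals $n_1<m_1<n_2<m_2<\cdots$ with
$$h(m_p)\le(1-\epsilon)h(n_p),\qquad \log n_{p+1}\ge 2f(m_p).$$
Consider the following conditions.
\begin{itemize}
\item[(A)] $\liminf f(n)/\log n\ge1$.
\item[(B)] $h(n)\to0$.
\item[(C)] $\sum_p h(n_p)<\infty$ for every $\epsilon$ and every $\epsilon$-chain.
\end{itemize}
Condition (C) is automatic when $h$ is nonincreasing, because $h(n_p)$ then decreases geometrically.

For irrational $\theta$, let $Tx=x+\theta \bmod 1$ on $[0,1)$ with Lebesgue measure. The \emph{coding by} a measurable set $E$ is the process with $X_t=0$ if $T^{t-1}x\in E$ and $X_t=1$ otherwise. It is totally ergodic and has zero entropy.

\medskip
\noindent\textbf{Theorem 2:} For a rate function $f$ the following are equivalent.
\begin{enumerate}
\item Some stationary ergodic zero entropy process on a finite alphabet obeys $f$ in probability.
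\item Conditions (A), (B) and (C) hold.
\item For every irrational $\theta$ there is a measurable set $E$ whose coding obeys $f$ in probability.
\end{enumerate}

\medskip
Let $\tau_0=1$ and $\tau_{i+1}=2^{\tau_i}$, and let $\log^*n$ be the least $i$ with $\tau_i\ge n$.

\medskip
\noindent\textbf{Theorem 3:} Let $g$ be nonincreasing, with $g(n)\to0$ and $g(n)\ge n^{-1/2}$ for large $n$.
\begin{enumerate}
\item Suppose $\sum_i g(\tau_i)<\infty$. Let $f$ be any rate function satisfying (A) and $f(n)\le ng(n)$ for large $n$. Then for every irrational $\theta$ there is a measurable set $E$ whose coding obeys $f$ almost surely.
\item Suppose $\sum_i g(\tau_i)=\infty$. Then some rate function with $\log n\le f(n)\le ng(n)$ for large $n$ is obeyed by no stationary process on a finite alphabet, even in probability.
\end{enumerate}

\medskip
The first case includes $g(n)=(\log^*n)^{-1-\epsilon}$, and the second includes $g(n)=1/\log^*n$. We immediately obtain the following.

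\medskip
\noindent\textbf{Corollary 1:} Each of the functions $c\log n$ ($c\ge1$), $(\log n)^a$ ($a>1$), $n^\beta$ ($0<\beta<1$) and $n/\log\log n$ is the almost sure law of a coding of any given irrational rotation. In particular, for $0<\beta<1$ there is such a coding with $L_w\sim(\log w)^{1/\beta}$ almost surely.

\medskip
The necessity of (C) comes from the next inequality. It combines the copying code of Ornstein and Weiss~\cite{OW} with a block code, so that words which fail to return cost no more than they did before. Write $\eta(n)=H(X_1^n)/n$ and $I_n=-\log\mu(X_1^n)$, where $\mu$ is the distribution of $X_1^n$.

\medskip
\noindent\textbf{Theorem 4:} Let $X$ be stationary. Let $n\le m$, $K\ge2$, $W$ and $N$ be positive integers, and let $a\ge0$. Put $\pi=P(I_n<a)+KP(R_m>W)$. Then
\begin{equation}\label{drop}
\eta(n)-\eta(N)\ge\frac{(1-\pi)a}{n}-\frac{K\log W+1}{(K-1)m}-\frac{(W+Km)\log|A|}{N}.
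\end{equation}

\noindent\textbf{Proof of Theorem 4:} Let $M$ be the largest multiple of $n$ not exceeding $Km$, so that $M\ge(K-1)m$. Given $X_{1-W}^0$, define two distributions on $A^M$. For $Q_1$, choose $K$ independent uniform lags in $\{1,\dots,W\}$, generate $K$ successive blocks of length $m$ by copying at these lags, and keep the first $M$ symbols. Let $Q_2$ be the product of $M/n$ copies of $\mu$.

Let $G$ be the event that each of the $K$ successive $m$-blocks of $X_1^{Km}$ has return time at most $W$. On $G$ we have $Q_1(X_1^M)\ge W^{-K}$. Write $-\log Q_2(X_1^M)=\sum_b I^{(b)}$, where each $I^{(b)}$ is distributed as $I_n$. Then $\mathbb E[1_GI^{(b)}]\ge(1-\pi)a$. Coding with $(Q_1+Q_2)/2$ gives
$$H(X_1^M\mid X_{1-W}^0)\le 1+K\log W+\sum_b\mathbb E[1_{G^c}I^{(b)}]\le 1+K\log W+M\Big(\eta(n)-\frac{(1-\pi)a}{n}\Big).$$
By the chain rule, $H(X_1^N)\le(W+M)\log|A|+(N/M)H(X_1^M\mid X_{1-W}^0)$. Inequality (\ref{drop}) follows. \hfill$\square$

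\medskip
\noindent\textbf{Proof of necessity in Theorem 2:} Condition (B) follows from Theorem 1. We prove (A) and (C) for every stationary process that obeys $f$ in probability. By Eq.~(\ref{smooth}), lengths may be rounded up to integers.

Suppose that $f(n)\le(1-3\delta)\log n$ for some $\delta>0$ and infinitely many $n$. For such $n$ let $N$ be the least integer with $f(N)\ge(1+\delta)f(n)$. Then $f(N)\sim(1+\delta)f(n)$, so $R_n<R_N\le n/2$ with probability tending to $1$. On this event put $p=R_n$ and $q=R_N$. The word $X_1^n$ has periods $p$ and $q$ and length at least $p+q$. By the theorem of Fine and Wilf~\cite{FiW} it has period $d=\gcd(p,q)$. The word $X_{1-q}^N$ has period $q$ and contains $X_1^q$, so it too has period $d$. Hence $R_N\le d\le R_n$, a contradiction. This proves (A).

Next we use the form of Kac's lemma employed in~\cite{WZ}. For a fixed word $y$, any $V$ consecutive shifts of the event $\{X_1^n=y,\ R_n>V\}$ are disjoint. At most $2^a$ words have probability above $2^{-a}$. Therefore
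\begin{equation}\label{kac}
P(I_n<a)\le P(R_n\le V)+2^a/V.
\end{equation}
Given an $\epsilon$-chain, put $\delta=\epsilon/10$ and apply Theorem 4 with
$$n=n_p,\quad m=m_p,\quad N=n_{p+1},\quad a=(1-\delta)f(n),\quad W=\lceil2^{(1+\delta)f(m)}\rceil,\quad K=\lceil1/\delta\rceil+1.$$
Taking $V=\lceil2^{(1-\delta/2)f(n)}\rceil$ in (\ref{kac}) shows that $\pi\to0$. By (A), the last term of (\ref{drop}) is $O(2^{-f(m_p)/2})$. So for large $p$,
$$\eta(n_p)-\eta(n_{p+1})\ge\frac\epsilon2h(n_p)-O(2^{-f(m_p)/2}).$$
By (A) again, $f(m_{p+1})\ge\frac32f(m_p)$ for large $p$, so the errors are summable. The left side telescopes and $0\le\eta\le\log|A|$. This proves (C). \hfill$\square$

\section{Realization of the Laws by Irrational Rotations}
Fix an irrational $\theta$ and a rate function satisfying (A) and (B). We build the set $E$ by applying a random table to sparse readings of a family of counters. Filling sparse periodic sets of positions goes back to the Toeplitz sequences of Jacobs and Keane~\cite{JK}. Related hierarchical and multiperiodic constructions appear in~\cite{D1,D2}.

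For a function $\phi$ on $[0,1)$ we write $\phi(t)$ for $\phi(T^{t-1}x)$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants. Terms $o(1)$ tend to zero as the length scale grows, uniformly in $x$.

\subsection{Counters}
\noindent\textbf{Lemma 1:} There are measurable integer valued functions $c_u$, defined for all large real $u$, with the following properties.
\begin{enumerate}
\item The zeros of $c_u(t)$ cut $\mathbb Z$ into intervals of length at most $2^u$, called \emph{$u$-blocks}, and $c_u(t)$ is the distance from $t$ to the start of its block.
\item If $u\le v$, then each $v$-block is a union of $u$-blocks, and $c_u$ is a function of $c_v$.
\item Any $n$ consecutive times meet at most $C(1+n2^{-u})$ $u$-blocks. In particular $P(c_u(1)=0)\le C2^{-u}$.
\end{enumerate}

\noindent\textbf{Proof:} This is Ostrowski's numeration. Let $p_k/q_k$ be the convergents and $a_k$ the partial quotients of $\theta$, and put $\delta_k=q_k\theta-p_k$. Let $J_k$ be the half-open arc around $0$ with endpoints $-\delta_{k-1}$ and $-\delta_k$. We use the standard description of the first return map to $J_k$ (see~\cite[Ch.~6]{PF}). It adds $\delta_k$, in $q_k$ steps, if the result stays in $J_k$. Otherwise it adds $\delta_{k-1}$, in $q_{k-1}$ steps.

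Since $\delta_{k+1}=a_{k+1}\delta_k+\delta_{k-1}$, the visits to $J_k$ cut a gap between visits to $J_{k+1}$ in one of two ways. Either it is a single gap $q_k$, or it consists of $a_{k+1}$ gaps $q_k$ followed by one gap $q_{k-1}$. Hence the time $b_k$ since the last visit to $J_k$ satisfies $b_k=b_{k+1}\bmod q_k$, and two short gaps are never adjacent.

For $q_k\le2^u<q_{k+1}$, let $G$ be the largest number $2^iq_k\le2^u$ with $i$ an integer, and put $c_u=b_{k+1}\bmod G$. The first two properties follow. Among any three consecutive $u$-blocks one has length $G>2^{u-1}$, which gives the third. \hfill$\square$

\medskip
For $u<v$, the \emph{digit} $d_{u,v}(t)$ is the number of $u$-blocks which precede that of $t$ inside its $v$-block. It is a function of $c_v$, is constant on $u$-blocks, and takes at most $C2^{v-u}$ values.

\medskip
\noindent\textbf{Critical Observation 1:} Let $X$ be a coding and $\mathcal G$ an event. Call $t$ good if $T^{t-1}x\in\mathcal G$. Suppose that in every $v$-block the words $X_t^{t+n-1}$ at good times take at most $D$ values. Then
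\begin{equation}\label{count}
P(\mathcal G,\ R_n>2^v)\le CD2^{-v}.
\end{equation}
Indeed, at most $D$ good times in a block start a word that has not started earlier in the block, and blocks have frequency at most $C2^{-v}$.

\subsection{Division of the Length Scales}
Choose a large $Y_0$ such that $f(n)\ge\frac{39}{40}\log n$ for $n\ge Y_0$. Put $Y_{i+1}=2^{2f(Y_i)}$, so that $Y_{i+1}\ge Y_i^{3/2}$. The intervals $[Y_i,Y_{i+1})$ are the \emph{epochs}. We assume either (C) or the condition
\begin{equation}\label{sum}
\sum_i\bar h_i<\infty,\qquad \bar h_i=\max_{[Y_i,Y_{i+1}]}h.
\end{equation}

\noindent\textbf{Lemma 2:} Starting as far out as we wish, the epochs can be grouped into finite runs, called \emph{pieces}, each with an integer parameter $r\ge40$. The parameters are nondecreasing and tend to infinity, and the following hold.
\begin{enumerate}
\item On each piece, $r\le\log\log n$ and $f(n)\ge(1-1/r)\log n$.
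\item On each piece with its last epoch removed, $h$ varies by a factor of at most $1+1/r$.
\item If $M$ denotes the supremum of $h$ on a piece, then $M\le r^{-5}$ and $\sum r^3M<\infty$, the sum being over all pieces.
\end{enumerate}
Under (\ref{sum}), every piece can be taken to be a single epoch.

\medskip
\noindent\textbf{Proof:} Assume (C) and first fix $r$. Group the epochs greedily, ending a run as soon as $h$ varies on it by a factor greater than $1+1/r$. Each run is finite by (B). We claim that the maxima $M$ of $h$ on the closed runs are summable.

Put $\epsilon=1/(4r)$. In a given closed run, let $b$ be the largest value $h(n)$ for which some later $m$ in the run has $h(m)\le(1-\epsilon)h(n)$. Put $b=0$ if there is none. Runs of the same parity are separated by at least one epoch, so (C) gives $\sum b<\infty$.

Let $a$ and $a'$ be the values of $h$ at the left and right ends of the run. Suppose $b<M/2$. Then $a'\ge(1-\epsilon)M$. Also
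$$a\le\frac{M}{(1-\epsilon)(1+1/r)}.$$
This is clear if $a<M/2$. Otherwise it follows from $(1-\epsilon)a\le\min h\le M/(1+1/r)$. Hence $a'-a\ge\gamma M$, where
$$\gamma=1-\epsilon-\frac{1}{(1-\epsilon)(1+1/r)}\in(0,1).$$
If instead $b\ge M/2$, then $a'-a\ge-M\ge\gamma M-4b$. So $\gamma M\le a'-a+4b$ in every run. Summing proves the claim. Under (\ref{sum}) we take single epochs as the runs, and the claim is the hypothesis.

Now choose $i(40)<i(41)<\cdots$ as follows. Property 1 should hold with parameter $r$ beyond $Y_{i(r)}$, and the runs for $r$ which meet $[Y_{i(r)},\infty)$ should have $\sum M\le r^{-5}$. The pieces with parameter $r$ are the intersections of these runs with $[Y_{i(r)},Y_{i(r+1)})$. \hfill$\square$

\medskip
We start the pieces far enough out for all the large scale estimates below. Let $r(n)$ be the parameter of the piece containing $n$, with $r(n)=40$ before the first piece. Put
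$$F(n)=f(n)+\sup_{Y_0\le m\le n}\frac{10\log m}{r(m)}.$$
Then $F$ is continuous and strictly increasing, and
\begin{equation}\label{F}
F(n)\sim f(n),\qquad F(n)\ge\Big(1+\frac9{r(n)}\Big)\log n.
\end{equation}

A piece is \emph{long} if it has at least $r+5$ epochs, and \emph{short} otherwise. For a long piece, denote the endpoints of its epochs by $S_0<\dots<S_z<S_{z+1}$, and put $\beta=h(S_0)$. Thus $z\ge r+4$. By Lemma 2,
\begin{equation}\label{linear}
F(n)=(1+o(1))\beta n\quad\text{on }[S_0,S_z].
\end{equation}
Since $S_{i+1}\ge S_i^{3/2}$, it follows that
\begin{equation}\label{sep}
F(S_{i+1})\ge4rF(S_i)\quad(i<z),\qquad F(n)\ge\sqrt n\quad(S_2\le n\le S_z).
\end{equation}

\subsection{The Process}
On short pieces we record digits, as in Section II. On a long piece there is not enough room to do so in every epoch, and we change over to independent random symbols of density $\beta$. The change disturbs the law for a few epochs. We therefore make it in an epoch which depends on the position. The construction is as follows.

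\begin{enumerate}
\item \emph{Levels:} Put $U_j=j^2$ and $\nu_j=F^{-1}(U_j)$, for all $j$ such that $\nu_j$ lies in a piece. Let $r=r(\nu_j)$ and $\ell_j=\lfloor\nu_j/r\rfloor$. Cut $[U_j,U_{j+1}]$ into $r$ equal intervals $[u,v]$. The corresponding $d_{u,v}$ are the \emph{digits of level $j$}, numbered $0,\dots,r-1$.

\item \emph{Bands:} Cut into bands every epoch of a short piece, and the epochs in $[S_0,S_{r+2})$ and $[S_z,S_{z+1})$ of a long piece. A band starting at $B$ has parameter
$$\lambda=F(B^{1-1/r}).$$
It is the interval $[B,B')$, where $B'$ is the smaller of $2^{(1-3/r)\lambda}$ and the end of the epoch.

\item \emph{Selector:} For a long piece put $\sigma=F(S_{r+3})$ and
$$\kappa(t)=3+\big(d_{\sigma,\sigma+\log r}(t)\bmod r\big)\in\{3,\dots,r+2\}.$$
A band in $[S_0,S_{r+2})$ is \emph{on} at time $t$ if it lies in $[S_0,S_{\kappa(t)})$. All other bands are always on.

\item \emph{Marks:} For a band put $s=\lfloor B/(4r)\rfloor$ and $b=\lceil10rMs\rceil\le s$. A time $t$ is a \emph{mark} of the band if $c_\lambda(t)\bmod s<b$. When the band is on, a mark \emph{displays} $c_\lambda(t)$. For each $j$ with $\nu_j\in[B,B')$ it also displays the digit of level $j$ numbered $\lfloor c_\lambda(t)/\ell_j\rfloor\bmod r$. A run of $\ell_j$ times in a $\lambda$-block on which $\lfloor c_\lambda/\ell_j\rfloor$ is constant is a \emph{slot}.

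\item \emph{Free marks:} For a long piece let $j^*$ be the first level with $\nu_{j^*}\ge S_z$, and put $\zeta=U_{j^*}$. For $3\le a\le r+2$ put $s_a=\lfloor S_{a-1}\rfloor$ and
$$\Gamma_a=\{t: c_{2\log s_a}(t)\bmod s_a<\lceil\beta s_a\rceil\}.$$
A time $t\in\Gamma_{\kappa(t)}$ is a \emph{free mark} of the piece. It displays $c_\zeta(t)$.

\item \emph{Output:} The \emph{address} $\alpha(t)$ is the list of the names and values of all variables displayed at time $t$. Assign independent fair bits $\xi(\alpha)$ to the countably many finite lists, and put $X_t=\xi(\alpha(t))$.
\end{enumerate}

Lemma 3 below shows that addresses are almost surely finite. For fixed $\xi$, the process is then the coding by $E=\{x:\xi(\alpha(1))=0\}$.

Each epoch has at most $r+2$ bands. To see this, note that (\ref{F}) gives $(1-3/r)\lambda\ge(1+4/r)\log B$. Unless the epoch $[Y_i,Y_{i+1})$ has already ended, its second band has $B^{1-1/r}\ge Y_i$, and its third has $\log B\ge(1-3/r)f(Y_i)$. Another $r$ bands would multiply $\log B$ by at least $5$. It follows that each piece has $O(r^2)$ bands.

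For a long piece, (\ref{sep}) gives
\begin{equation}\label{order}
2F(S_{r+2})\le\sigma,\qquad \sigma+\log r\le F(S_z)\le\zeta\le2F(S_z).
\end{equation}
Each $(\sigma+\log r)$-block contains $O(r)$ $\sigma$-blocks, and so only $O(2^\sigma)$ times with a given value of $\kappa$. Hence for each $a$,
\begin{equation}\label{sel}
P(\kappa(1)=a)=O(1/r).
\end{equation}

\noindent\textbf{Critical Observation 2:} If $\nu_j$ lies in a band, then any $\ell_j$ consecutive times in a $\lambda$-block contain at least
$$\lfloor\ell_j/s\rfloor b\ge5rM\ell_j\ge(5-o(1))f(\nu_j)\ge4U_{j+1}$$
marks of that band.

\medskip
\noindent\textbf{Critical Observation 3:} An interval of length $n$ contains $(1+o(1))\beta n$ free marks of a long piece if either $\kappa\equiv a$ on it and $n\ge S_a$, or $n\ge S_{r+2}$.

Indeed, counting block by block with Lemma 1, any interval of length $n$ contains $(1+o(1))\beta n+O(\beta s_a)$ points of $\Gamma_a$. This gives the first case. In the second case, apply it to each of the $O(1+n2^{-\sigma})$ parts cut out by the $\sigma$-blocks, and use $s_a\le S_{r+1}$ and $2^\sigma\ge S_{r+3}$.

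\medskip
\noindent\textbf{Lemma 3:} For almost every $x$ all addresses are finite, and all but finitely many bands and long pieces satisfy the following.
\begin{itemize}
\item[(E1)] $c_\lambda$ has no zero in $[-2B',2B']$.
\item[(E2)] The band has no mark in $[1,2rB^{1-1/r}]$.
\item[(E3)] $c_\sigma$ has no zero in $[1,2S_{r+2}]$, and $c_\zeta$ has no zero in $[1,2S_z]$.
\item[(E4)] For each $a$, the set $\Gamma_a$ misses $[1,S_{a-2}]$.
\end{itemize}

\noindent\textbf{Proof:} The marks of a band come in runs of length at most $b$. The starting points of these runs have frequency at most $1/s+C2^{-\lambda}\le2/s$. So $[1,n]$ contains a mark with probability at most $2(n+b)/s$. The same argument applies to $\Gamma_a$. Also $2^\lambda\ge(B')^{1+3/r}$, $2^\sigma\ge S_{r+3}$ and $\zeta\ge\sqrt{S_z}$.

Hence a band violates (E1) or (E2) with probability $O(r^2B^{-1/r}+rM)$. A long piece violates (E3) or (E4) with probability $O(rS_0^{-1/2}+rM)$. The terms containing $M$ total $O(r^3M)$ per piece, which is summable. The other terms total $O(r^3Y_i^{-1/r})$ in epoch $i$. This is summable because $r\le\log\log Y_i$ and $\log Y_i$ grows at least geometrically. The Borel-Cantelli lemma now applies. By (E2) and (E4), the address $\alpha(1)$ is finite almost surely, and so are all addresses by stationarity. \hfill$\square$

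\subsection{Lower Bound on the Return Time}
A lag $k\ge1$ \emph{has level $j$} if the times $1-k$ and $1$ lie in the same $U_{j+1}$-block but in different $U_j$-blocks. Then $k<2^{U_{j+1}}$, and some digit of level $j$ differs at these two times. The lag \emph{matches to length $n$} if $X_t=X_{t-k}$ for $1\le t\le n$.

Fix $0<\delta<1$ and a point $x$ as in Lemma 3. We claim that for large $j$, every lag of level $j$ matches to length $(1+\delta)\nu_j$ with $\xi$-probability at most
\begin{equation}\label{match}
2^{-(1+\delta/2)U_{j+1}}.
\end{equation}

\emph{Case 1: $\nu_j$ lies in a band which is on at time $1$.} Put $n=(r+2)\ell_j\le(1+\delta)\nu_j$. By (E3) the band is on throughout $[1,n]$. By (E1), $c_\lambda$ increases strictly on $[1,n]$ and exceeds $n$ there.

Suppose that $c_\lambda(t-k)=c_\lambda(t)$ for some $t$ among the last $\ell_j$ times of $[1,n]$. Since this value exceeds $n$, each of $[1,t]$ and $[1-k,t-k]$ lies in a single $\lambda$-block. As $\lambda\le U_j$, the digits of level $j$ are constant on each of them. The interval $[1,t]$ contains $r$ consecutive slots, and one of these displays a digit which differs. If there is no such $t$, then the displayed counter differs at all of the last $\ell_j$ times.

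Either way, Critical Observation 2 gives at least $4U_{j+1}$ marks $t\in[1,n]$ with $\alpha(t)\ne\alpha(t-k)$. Their addresses are distinct, since they contain $c_\lambda(t)$. The graph with edges $\{\alpha(t),\alpha(t-k)\}$ has no loops and at least $4U_{j+1}$ non-isolated vertices. It therefore contains a forest with at least $2U_{j+1}$ edges. A match requires $\xi$ to agree across all these edges, which has probability at most $2^{-2U_{j+1}}$.

\emph{Case 2: $S_{\kappa(1)}\le\nu_j<S_z$ in a long piece.} Put $n=\lfloor(1+\delta)\nu_j\rfloor$. Here $U_{j+1}\le\zeta$, so by (E3) the interval $[1-k,n]$ lies in one $\zeta$-block. A free mark in $[1,n]$ thus has an address used at no other time of this interval. Reveal the symbols from left to right. Each free mark $t\in[1,n]$ then satisfies $X_t=X_{t-k}$ with conditional probability $1/2$. By (E3), Critical Observation 3 and (\ref{linear}), there are $(1+\delta+o(1))U_j$ such marks. This completes the proof of (\ref{match}).

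\medskip
A union bound and the Borel-Cantelli lemma give, for almost every $(x,\xi)$, an index $j_1$ such that no lag of any level $j\ge j_1$ matches to length $(1+\delta)\nu_j$. By Lemma 1 we also have $P(c_{U_{j+1}}(1)<2^{U_j})\le C2^{-2j}$. So almost surely
\begin{equation}\label{deep}
c_{U_{j+1}}(1)\ge2^{U_j}\quad\text{for all large }j.
\end{equation}

It remains to exclude the finitely many lags $k\le c_{U_{j_1}}(1)$. Suppose one of them matches to every length. By stationarity, outside a null set $X$ then has period $k$ on all of $\mathbb Z$. So every multiple of $k$ matches to every length. By (\ref{deep}) these multiples have arbitrarily large levels, a contradiction.

For large $n$, let $J$ be the last level with $(1+\delta)\nu_J\le n$. No lag $k\le c_{U_{J+1}}(1)$ matches to length $n$, and therefore
$$\log R_n\ge U_J\ge(1-o(1))F\big(n/(1+\delta)\big).$$
Let $\delta\to0$ along a sequence and use Eq.~(\ref{smooth}). By Fubini's theorem we can fix a table $\xi$ such that
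\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac{\log R_n}{f(n)}\ge1\quad\text{for almost every }x.
\end{equation}

\subsection{Upper Bound on the Return Time}
The bounds in this subsection hold for every $\xi$. For a level $j$ put $r=r(\nu_j)$ and $n_j=\lfloor(1-3/r)\nu_j\rfloor$. These lengths are nondecreasing, and $n_j\le(r-2)\ell_j$.

\medskip
\emph{Step 1: a missing digit.} Let $\nu_j$ lie in a band with parameter $\lambda$. Let $\mathcal G_j$ be the event that $[1,n_j]$ contains
\begin{itemize}
\item no zero of $c_\lambda$,
\item no mark of a band with parameter greater than $U_j$, and
\item no free mark of a piece with $\zeta>U_j$.
\end{itemize}
Fix a $U_{j+1}$-block and a good time $t$ in it. The word at $t$ lies in one $\lambda$-block, hence in one $U_j$-block. So $c_{U_j}(t)$ determines $c_{U_j}$ along the whole word. With it, it determines the marks, slots and counters of the bands with parameter at most $U_j$, all digits of level below $j$, and the selectors and free marks of the pieces with $\zeta\le U_j$, including the values displayed at those free marks.

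The digits of level above $j$ are constant on the block. So is the selector of a piece with $\zeta>U_j$. Indeed, for that piece $\nu_j<S_z$. Since $\nu_j$ lies in a band, it precedes the point $S_{r+2}$ of that piece, and (\ref{order}) gives $U_{j+1}\le\sigma$.

Only the digits of level $j$ remain, and they are constant along the word. Since $n_j\le(r-2)\ell_j$, at most $r-1$ of them are displayed. Which ones is determined by $c_{U_j}(t)$. With $\omega=(U_{j+1}-U_j)/r$, the number of words is therefore at most $2^{U_j}(C2^\omega)^{r-1}$. By (\ref{count}),
\begin{equation}\label{hide}
P(\mathcal G_j,\ \log R_{n_j}>U_{j+1})\le C^r2^{-2j/r}.
\end{equation}
This is summable in $j$, because $r\le\log\log\nu_j\le2\log j$.

Now take $x$ as in Lemma 3 and $j$ large. The first requirement of $\mathcal G_j$ holds by (E1). A band with parameter greater than $U_j$ has $B^{1-1/r}>\nu_j$, with its own $B$ and $r$, so the second holds by (E2). By (E3) and (E4), a long piece has no free mark in $[1,S_{\kappa(1)-2}]$. This gives the third for all later pieces, and for the current one if $\nu_j\le S_{\kappa(1)-2}$. We have proved the following.

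\medskip
\noindent\textbf{Critical Observation 4:} Almost surely, $\log R_{n_j}\le U_{j+1}$ for all large $j$, except possibly when $S_{\kappa(1)-2}<\nu_j<S_z$ in a long piece.

\medskip
\emph{Step 2: a chance match.} Fix $\delta>0$, and let $S_4\le\nu_j<S_z$ in a long piece. Put $v=(1+\delta)U_j$. We show that
\begin{equation}\label{chance}
P\big(S_{\kappa(1)+1}\le\nu_j,\ \log R_{n_j}>(1+2\delta)U_j\big)\to0
\end{equation}
as $j\to\infty$ through such levels.

Suppose first that $v>\zeta$. By (\ref{sep}) and (\ref{order}), $\nu_{j^*}$ precedes the point $S_1$ of every later long piece. So Critical Observation 4 applies to $j^*$. With probability tending to $1$ it gives
$$\log R_{n_j}\le\log R_{n_{j^*}}\le U_{j^*+1}\le(1+2\delta)U_j.$$

Suppose now that $v\le\zeta$, and put $u=U_j/r$. Call a band \emph{later} if it starts at or beyond $S_z$. Let $\mathcal G'_j$ be the event that $S_{\kappa(1)+1}\le\nu_j$ and that $[1,n_j]$ contains
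\begin{itemize}
\item no zero of $c_{u-\log r}$,
\item no mark of a later band with parameter greater than $u$, and
\item no free mark of a later piece.
\end{itemize}
These three requirements hold with probability tending to $1$. The first does because $u-\log r\ge2\log\nu_j$ by (\ref{sep}). The third does by (E4). For the second, (\ref{linear}) gives $F(\nu_j/(2r))\le u$. So a later band with data $B,r'$ and parameter greater than $u$ has $2r'B^{1-1/r'}\ge\nu_j$, and (E2) applies.

Fix a $v$-block and a good time $t$ in it. The word at $t$ lies in one $u$-block. We claim that $\kappa(t)$ and $c_u(t)$ determine the set of free marks of the current piece in the word, and the addresses at all its other positions.

At a time with $\kappa=a$, consider what is displayed by the earlier pieces and by the bands in $[S_0,S_{r+2})$, together with membership in $\Gamma_a$. All of this is a function of $a$ and $c_{2F(S_a)}$. There are two possibilities.
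\begin{itemize}
\item If $\sigma\ge u-\log r$, then $\kappa$ has a constant value $a$ along the word. Also $2F(S_a)\le F(S_{a+1})/r\le u$ by (\ref{sep}).
\item If $\sigma<u-\log r$, then $\kappa$ is a function of $c_u$, and $2F(S_a)\le\sigma\le u$ for every $a$. In this case $\nu_j\ge S_{r+3}$.
\end{itemize}
The later bands that have marks in the word have parameter at most $u$. Their digits have level at least $j^*$, and their selectors are constant on $\zeta$-blocks. Since $v\le\zeta$, these digits and selectors are constant on the $v$-block. This proves the claim.

In both cases Critical Observation 3 shows that the word has $(1+o(1))U_j$ free marks of the current piece. Allowing arbitrary bits there, the number of words is at most
$$r\,2^u\,2^{(1+o(1))U_j}=2^{(1+o(1))U_j}.$$
By (\ref{count}), $P(\mathcal G'_j,\ \log R_{n_j}>v)\to0$. This proves (\ref{chance}).

\medskip
\emph{Step 3: all lengths.} The only case left is $S_{\kappa(1)-2}<\nu_j<S_{\kappa(1)+1}$. For a given $j$ this allows at most three values of $\kappa(1)$. By (\ref{sel}) it has probability $O(1/r)$, which tends to $0$. Hence
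$$P\big(\log R_{n_j}>(1+2\delta)U_j\big)\to0\quad\text{for every }\delta>0.$$
For general $n$, take the first $j$ with $n_j\ge n$. Then $R_n\le R_{n_j}$ and $\nu_{j-1}\le(1+o(1))n$. By Eq.~(\ref{smooth}),
$$U_{j+1}\sim U_{j-1}=F(\nu_{j-1})\le(1+o(1))f(n).$$
Together with (\ref{lower}), this gives the following.

\medskip
\noindent\textbf{Result 1:} Let $f$ be a rate function satisfying (A), (B) and (C). Then for every irrational $\theta$, some coding obeys $f$ in probability. This completes the proof of Theorem 2.

\medskip
Under (\ref{sum}) there are no long pieces, so Critical Observation 4 has no exceptions. Hence we also have the following.

\medskip
\noindent\textbf{Result 2:} Let $f$ be a rate function satisfying (A) and (\ref{sum}). Then for every irrational $\theta$, some coding obeys $f$ almost surely.

\subsection{The Threshold for Almost Sure Laws}
\noindent\textbf{Proof of Theorem 3:} For the first part we verify (\ref{sum}). The epochs with $\bar h_i\le Y_i^{-1/2}$ contribute a finite sum. Let $i_0<i_1<\cdots$ be the indices of the other epochs. For each such index,
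$$f(Y_{i+1})\ge Y_i\bar h_i\ge\sqrt{Y_i},\qquad\text{and so}\qquad\sqrt{Y_{i+2}}\ge2^{\sqrt{Y_i}}.$$
It follows that $Y_{i_p}\ge\tau_{\lfloor p/2\rfloor}$. For large $p$ we get $\bar h_{i_p}\le g(Y_{i_p})\le g(\tau_{\lfloor p/2\rfloor})$, which is summable. Result 2 applies.

For the second part take a large $p_0$. For $p\ge p_0$ put $n_p=\sqrt{\tau_p}$ and $m_p=\tau_p$, and define
$$\phi_p(n)=n_p\,g(\tau_p)\min\{1,(n/n_p)^2\},\qquad f(n)=\log n+\tfrac12\sup_{p\ge p_0}\phi_p(n).$$
The function $f$ is strictly increasing and $f(n)/n^2$ is nonincreasing, so $f$ is a rate function. For $n\le\tau_p$ we have $\phi_p(n)\le ng(\tau_p)\le ng(n)$. For $n>\tau_p$ we have $\phi_p(n)\le\sqrt n\le ng(n)$. Hence $\log n\le f(n)\le ng(n)$ for large $n$.

Now $h(n_p)\ge g(\tau_p)/2\ge1/(2n_p)$. Also $\phi_q(m_p)$ is at most $n_{p-1}$ for $q<p$, at most $n_pg(\tau_p)$ for $q=p$, and at most $1$ for $q>p$. Therefore $f(m_p)=o(n_p)$. This gives $h(m_p)=o(h(n_p))$ and $2f(m_p)\le\tau_p/2=\log n_{p+1}$ for large $p$. So a tail of the sequence is a $\frac12$-chain with $\sum h(n_p)=\infty$, and (C) fails. By Section III, no stationary process on a finite alphabet obeys $f$ in probability. \hfill$\square$

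\section{Conclusion}
We have characterized, among the rate functions, the laws that the return times and match lengths of a zero entropy ergodic source can obey in probability. All of them occur for measurable partitions of any one irrational rotation. The logarithmic law of~\cite{KP}, on which the polynomial compression rates of~\cite{JB} rest, thus depends on the partition as well as on the rotation. For almost sure convergence, every rate function satisfying (A) and lying below $ng(n)$ occurs exactly when $\sum_i g(\tau_i)$ converges, for $g$ as in Theorem 3. This settles the existence problem of~\cite{JB} throughout that range.

Two questions remain open. Above the threshold, our construction gives the lower bound (\ref{lower}) almost surely but the upper bound in general only in probability, and an exact almost sure criterion there would be of interest. We have also not treated functions that violate Eq.~(\ref{smooth}), that is, functions which grow by a constant factor within $o(n)$ steps.

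\end{document}
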